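# THE PRICE OF NO RESETS IN BEST-ARM IDENTIFICATION UNDER COUPLED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

In coupled best-function identification, $K$ objectives share an affinely constrained state, every query triggers a projected gradient step, and the state cannot be reset. We determine what the absence of resets costs under the exact oracle, uniformly over all couplings with positive access. Let $n_i=\mathcal R^2/(\theta\Delta_i)$, where $\mathcal R$ bounds the anchor radii, $\theta$ is the gain floor, and $\Delta_i$ is the gap of arm $i$, and let $n=\max_i n_i$. With resets, $O(K+\sum_i n_i)$ queries suffice, even if the gaps are unknown. Without resets, the minimax cost for a known gap is $\Theta(Kn)$, even when only two arms are close. For an unknown gap, the optimal rate is
$$\Theta\!\left(Kn\,\frac{\log n}{\log\log n}\right).$$
It is attained by Metered Racing, a deterministic rule that knows neither the gaps nor $\mathcal R$. The doubling schedule pays a full factor $\log n$. The upper bounds rest on an energy inequality: a run of consecutive queries to one arm, however long, adds only $O(\mathcal R^2)$ to the squared drift of the state. We also show that random queries recenter the state, which removes the adaptation factor unless some arm has very weak updates. Constants depend only on the condition number of the individual arms.

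## 1 Introduction

Candidate models that share parameters cannot be evaluated in isolation. Training one of them moves the others, and the next candidate starts wherever the previous one left off. Anonymous (2026) formalized selection in this setting. They showed that all standalone optima are identifiable exactly when certain access matrices $S_i$ are positive definite, and they bounded the cost of identification in terms of $1/\lambda_{\min}(S_i)$.

Their model combines two obstacles: an arm may move slowly, and its motion cannot be undone. Their access lower bounds measure only the first. In those constructions a helper arm already returns the state to, or toward, its initial value, so resets would not help. We ask how much harder identification becomes *because* the state cannot be reset.

**Problem.** The learner must find the arm with the smallest standalone minimum. A query reveals the value and gradient of one arm and then applies a prescribed projected step. The learner controls only the order of the queries. We use the exact (full-batch) oracle, so that none of the cost is statistical, and we put no lower bound on $\lambda_{\min}(S_i)$.

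**Contributions.** Table 1 summarizes the bounds.

- **Energy inequality.** After $s$ runs, the state is within $O(\mathcal R\sqrt s)$ of its start, and the total excess loss is $O(s\mathcal R^2/\theta)$ (Theorem 1). The previous envelope was $2s\mathcal R$. Consequently, the cost stays bounded as access vanishes at a fixed gap and radius, a regime left open by Anonymous (2026).
- **Algorithm.** Metered Racing sets the length of each run from the energy that runs have been observed to inject. Its cost is $O((1+n)\sum_i\psi(n_i))$, where $\psi(n)\asymp\log n/\log\log n$ (Theorem 2).
- **Lower bounds.** Each arm costs order $n$ even if its own gap is large (Theorem 3), and the factor $\psi(n)$ is necessary (Theorem 4). Neither cost arises with resets.
- **Recentering.** The access geometry obeys a Parseval identity, so a suitable random query order pulls the state back. This removes the factor $\psi(n)$ at an additive cost that does not involve $\lambda_{\min}(S_i)$ (Theorem 5).

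Table 1: Number of queries for large $n$. Symbols are defined in Sections 3 and 5.

| Resets | Gap | Result | Statement |
|---|---|---|---|
| Yes | Unknown | $O(K+\sum_i n_i)$ | Corollary 1 |
| No | Known | $\Theta(Kn)$, even with only two close arms | Corollary 1, Theorem 3 |
| No | Unknown | $O(Kn\psi(n))$, tight for arbitrarily large $n$ | Theorems 2, 4 |
| No | Unknown | $\Omega(Kn\log n)$ for the doubling schedule | Proposition 1 |
| No | Unknown | $O(Kn+\Gamma_0\log n)$ in expectation | Theorem 5 |

## 2 Related Work

**Best-function identification.** The protocol, the certificates, and the anchors come from Anonymous (2026), as does the use of alternatives that differ only where the learner has not yet been. Their exact-oracle upper bound (Corollary 4 there) diverges as access vanishes. Their Proposition 7 gives a lower bound of order $K/\Delta$ at bounded radii when all arms are close. Without coupling, Dorn et al. (2026) bound the cost by a sum of single-arm costs, and our bound with resets is of that type.

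**Adapting to the gap.** For stochastic arms, an unknown gap $\Delta$ costs a factor $\log\log(1/\Delta)$ (Farrell, 1964; Karnin et al., 2013; see Aronow et al., 2026, for recent refinements). That factor comes from noise, whereas ours appears without any. Tao et al. (2019) use widely separated gaps to prove a lower bound of the form $\log(1/\Delta)/\log\log(1/\Delta)$ on communication rounds. We use the same device to force switches between arms. Our protocol does not charge for switches, so we must also show that the geometry converts them into queries. Arm elimination is standard (Even-Dar et al., 2006). Maintaining a running lower bound on an unknown radius resembles D-Adaptation (Defazio & Mishchenko, 2023).

**Drift under changing objectives.** Products of projections onto finitely many affine subspaces of a Euclidean space have bounded orbits, with a bound that depends on the family (Meshulam, 1996; Bauschke & Tung, 2026). Tracking bounds for gradient descent involve a domain diameter (Zinkevich, 2003) or the square of the total drift (*Drift, Computation, and Prediction*, 2027, Theorem 24). Here they would be quadratic in the number of runs. For exact affine projections, a linear bound on the squared drift follows from Pythagoras' theorem. Theorem 1 proves one for incomplete, nonlinear runs and also controls their loss. Our lower bound uses the classical slow motion of projections between nearly parallel lines. Section 5 follows the analysis of randomized Kaczmarz on inconsistent systems (Needell, 2010).

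## 3 Problem Setup

**Arms and coupling.** Arm $i\in[K]=\{1,\dots,K\}$ is a $\mu_i$-strongly convex, $L_i$-smooth function $f_i:\mathbb R^{d_i}\to\mathbb R$ with minimizer $x_i^\star$ and minimum $f_i^\star$. The joint state $x=(x_1,\dots,x_K)$ lies in $\mathcal F=\{x:Ax=b\}$ and starts at $x^\circ$. Let $E_i$ embed block $i$, let $P$ be the orthogonal projector onto $\ker A$, and let $S_i=E_i^\top PE_i$. Norms are Euclidean or spectral.

**Oracle and transitions.** In round $t$ the learner picks an arm $i=i_t$ and observes $F_t=f_i(x_i)$ and $G_t=\nabla f_i(x_i)$. The state then becomes $x-\theta_iPE_iG_t$, where the gain $\theta_i$ is prescribed. The *public data* are $A,b,x^\circ$ and all $\mu_i,L_i,\theta_i$, so the learner always knows the state. A *run* is a block of consecutive queries to one arm. A *reset*, when allowed, restores $x^\circ$ for free.

**Assumption 1 (Admissible instances).** *For constants $\kappa>1$ and $\theta,\mathcal R>0$, every arm satisfies*
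$$S_i\succ0,\qquad \frac{L_i}{\mu_i}\le\kappa,\qquad \theta\le\theta_i\le\frac{3}{2L_i\|S_i\|},\qquad \mathcal R_i:=\|S_i^{-1/2}(x_i^\star-x_i^\circ)\|\le\mathcal R,$$
*and $i^\star=\arg\min_if_i^\star$ is unique.*

The anchor radius $\mathcal R_i$ is the distance from $x^\circ$ to the feasible states whose $i$-th block is $x_i^\star$.

**Certificates.** The *excess* of query $t$ is $\phi_t=F_t-f_{i_t}^\star$. Its observable *width* is $w_t=\|G_t\|^2/(2\mu_{i_t})$. Strong convexity and smoothness give
$$\phi_t\le w_t\le\kappa\phi_t,\tag{1}$$
so the certificate $[F_t-w_t,F_t]$ contains $f_{i_t}^\star$.

**Correctness and cost.** The cost $\tau$ is the number of queries. A possibly randomized rule is *$\delta$-correct* if, on every admissible instance, it stops almost surely and errs with probability at most $\delta$. Let $\Delta_i=f_i^\star-f_{i^\star}^\star$ for $i\ne i^\star$, and let $\Delta_{i^\star}=\Delta_{\min}$ be the smallest of these gaps. Define
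$$n_i=\frac{\mathcal R^2}{\theta\Delta_i},\qquad n=\max_in_i,\qquad \psi(z)=\frac{\log(16+z)}{\log\log(16+z)},\qquad U=\frac{72\kappa^{3/2}\mathcal R^2}{\theta}.$$
All hidden constants, and the constants $c,C>0$, depend only on $\kappa$.

## 4 Main Results

### 4.1 How far can the state drift?

**Theorem 1 (Energy inequality).** *Under Assumption 1, a run of arm $i$ from any feasible state $x$ to a state $x'$ satisfies*
$$\|x'-x^\circ\|^2+\frac{\theta_i}{2}\sum_{t\in\mathrm{run}}\phi_t\;\le\;\|x-x^\circ\|^2+36\sqrt\kappa\,\mathcal R_i^2.\tag{2}$$
*Hence, after any $s$ runs started at $x^\circ$, the state is within $6\kappa^{1/4}\mathcal R\sqrt s$ of $x^\circ$, and $\sum_tw_t\le sU$.*

**Corollary 1 (Known gap, or resets).** *There are error-free deterministic rules with the following costs.*

*(a) Given $0<\Delta\le\Delta_{\min}$, at most $K(1+U/\Delta)$ queries without resets.*

*(b) With resets and no knowledge of the gaps, $O(K+\sum_in_i)$ queries.*

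*Proof.* See Appendix A.1 for both results.

We call $\|x-x^\circ\|^2$ the *energy*. Each run injects at most $O(\mathcal R^2)$ of it. A query with excess near $\Delta_{\min}$ may remove only about $\theta\Delta_{\min}$. One switch can therefore create order $n$ queries of work for a later arm.

### 4.2 Metered Racing

When the gap is unknown, short runs inject energy too often, and long runs refine an arm far beyond what is needed. Algorithm 1 balances the two. For a run that has so far moved the state from $x$ to $x'$, define the observable reading
$$I=\frac{2\kappa}{\theta}\left(\|x'-x^\circ\|^2-\|x-x^\circ\|^2\right)+\sum_{t\in\mathrm{run}}w_t.\tag{3}$$
By Eqs. (1) and (2), $I\le U$.

> **Algorithm 1: Metered Racing**
>
> **Input:** the public data, $\kappa$, $\theta$. Set $\widehat U=0$. Every arm starts active, with interval $\mathbb R$ and width $\infty$.
>
> While at least two arms are active:
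>
> 1. Choose an active arm $i$ of largest width, and call that width $\omega$. Suppose this is the $k$-th time arm $i$ is chosen.
> 2. Start a run of arm $i$. After its $m$-th query and transition, compute $I$ and set $\widehat U\leftarrow\max\{\widehat U,I\}$. End the run if $m\omega\ge k\widehat U$.
> 3. Set the interval of arm $i$ to its narrowest certificate so far. Deactivate every arm whose lower endpoint exceeds the upper endpoint of an active arm.
>
> Return the remaining arm.

**Theorem 2 (Metered Racing).** *On every admissible instance, Algorithm 1 returns $i^\star$ after $O(\sum_i\psi(n_i))$ runs and*
$$\tau=O\Big((1+n)\sum_{i=1}^K\psi(n_i)\Big)$$
*queries. In particular, $\tau=O(Kn\psi(n))$ when $n\ge1$.*

*Proof.* See Appendix A.2.

**Discussion.** The $k$-th run of an arm either shrinks its width by a factor $\sqrt k$ or uses up about $\sqrt k$ runs' worth of energy. The second outcome cannot occur in most runs, so the widths decay factorially.

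### 4.3 Lower bounds

Fix $K\ge3$, $\kappa>1$, $\theta,\mathcal R>0$, and $\delta\le1/8$. The rule may know all of these. The first bound shows that the sum $\sum_in_i$ cannot be achieved without resets.

**Theorem 3 (Easy arms are not cheap).** *For every $n\ge C$, there are $2(K-1)$ admissible instances with common public data and the following properties. In each, two arms have $n_i=n$ and all others have $n_i\le1$. Every rule that is $\delta$-correct on these instances has $\mathbb E\tau\ge cKn$ on one of them.*

*Proof.* See Appendix A.4.

With resets, these instances cost $O(K+n)$. Without resets, the search for the two close arms displaces the state, and one of those arms must then undo the displacement.

**Theorem 4 (The price of an unknown gap).** *For every integer $H\ge12$, there are public data such that every $\delta$-correct rule, on some admissible instance with these data, satisfies*
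$$H^3\le n\le CH^{2H+1}\qquad\text{and}\qquad\mathbb E\tau\ge cKHn.$$
*In particular, $\mathbb E\tau=\Omega(Kn\log n/\log\log n)$ on instances with arbitrarily large $n$.*

Thus the factor $\psi(n)$ in Theorem 2 cannot be replaced by any function that is $o(\psi(n))$. As in Farrell's bound, the hard gap must depend on the rule, because a rule can be tuned to any single gap by Corollary 1(a).

**Proposition 1 (Doubling is suboptimal).** *Suppose that in phases $h=0,1,\dots$ a $\delta$-correct rule gives each arm $2^h$ consecutive queries, in a fixed order. Then $\mathbb E\tau\ge cKn\log n$ on admissible instances with arbitrarily large $n$.*

*Proof.* See Appendix A.5 for both results.

## 5 Recentering by Random Queries

Because $\sum_iE_iE_i^\top$ is the identity, every coupling satisfies
$$\sum_iPE_iE_i^\top P=P.\tag{4}$$
A feasible direction that one arm barely sees must therefore be seen by the others. Define $\Gamma_0=\sum_i1/(\theta_iL_i)$. A *recentering* consists of $\lceil8\kappa\Gamma_0\rceil$ independent queries, each to arm $i$ with probability $1/(\Gamma_0\theta_iL_i)$.

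**Theorem 5 (Recentering).** *A recentering from any feasible state $x$ ends at a state $x'$ with*
$$\mathbb E\|x'-x^\circ\|^2\le e^{-1}\|x-x^\circ\|^2+40\kappa K\mathcal R^2.\tag{5}$$
*Consequently, there is an error-free randomized rule that knows $\mathcal R$ but not the gaps and has*
$$\mathbb E\tau=O\big(K(1+n)+\Gamma_0\log(2+n)\big).$$

*Proof.* See Appendix A.6.

The two prices have different causes. The factor $\psi(n)$ disappears once $\Gamma_0\log n=O(Kn)$, so it requires an arm with very small $\theta_iL_i$. The construction for Theorem 4 has exactly one such arm. The price in Theorem 3 remains even when all arms have the same curvature bounds and gain and $\Gamma_0\le K$.

**Limitations.** We treat exact observations and constant gains. The gains must stay below the stability ceiling by a constant factor, which excludes the geometry-scaled step of Anonymous (2026) when access is poorly conditioned. The lower bounds are worst-case over couplings: for one fixed coupling and $\Delta_{\min}\downarrow0$, linear convergence eventually takes over. We do not optimize the dependence on $\kappa$, and we do not claim that Theorem 2 is tight for every gap profile.

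## A Proofs and Technical Details

**Where the proofs are.** Appendices A.1, A.2, and A.6 prove the upper bounds. Appendix A.3 gives the construction tool used for the lower bounds in Appendices A.4 and A.5. Letters introduced inside a proof are local to it.

### A.1 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $x^{(0)}=x,\dots,x^{(m)}=x'$ be the states of the run. Put $r=PE_iS_i^{-1}(x_i^\star-x_i^\circ)$, so that $\|r\|=\mathcal R_i$. Define
$$v_t=x^{(t)}-x^\circ-r,\qquad g_t=v_t-v_{t+1},\qquad a_t=\theta_i\big(f_i(x_i^{(t)})-f_i^\star\big),\qquad W=\sum_{t<m}a_t.$$
Then $v_t\in\ker A$ and $E_i^\top v_t=x_i^{(t)}-x_i^\star$. Also $g_t=\theta_iPE_iG$, where $G=\nabla f_i(x_i^{(t)})$. Let $N=\theta_iL_iPE_iE_i^\top P$, and write $\|z\|_N^2=z^\top Nz$.

*Step 1 (one query).* Smoothness gives $\theta_i\|G\|^2\le2L_ia_t$. Together with Cauchy–Schwarz and strong convexity, this yields
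$$|\langle g_t,z\rangle|\le\sqrt{2a_t}\,\|z\|_N\quad\text{for all }z,\qquad\|v_t\|_N^2\le2\kappa a_t.\tag{6}$$
Smooth convexity gives $\langle g_t,v_t\rangle\ge a_t+\theta_i\|G\|^2/(2L_i)$. The gain bound gives $\|g_t\|^2\le3\theta_i\|G\|^2/(2L_i)$. Hence
$$\|v_t\|^2-\|v_{t+1}\|^2=2\langle g_t,v_t\rangle-\|g_t\|^2\ge2a_t-\frac{\theta_i\|G\|^2}{2L_i}\ge a_t.\tag{7}$$
Block $i$ moves by $-\theta_iS_iG$. By the descent lemma, $f_i$ falls by at least $\theta_iG^\top S_iG/4$. So $a_t$ is nonincreasing, and $ma_m\le W$.

*Step 2 (displacement of the run).* Let $\Pi$ be the spectral projector of $N$ onto the eigenvalues in $[0,\sqrt\kappa/m]$, and let $Q$ be the complementary projector.

Taking $z=\Pi g_t$ in Eq. (6) gives $\|\Pi g_t\|^2\le2\sqrt\kappa\,a_t/m$. Therefore
$$\|\Pi(v_m-v_0)\|^2\le m\sum_{t<m}\|\Pi g_t\|^2\le2\sqrt\kappa\,W.$$
On the range of $Q$ we bound both endpoints, beginning with the last:
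$$\|Qv_m\|^2\le\frac m{\sqrt\kappa}\|v_m\|_N^2\le2\sqrt\kappa\,ma_m\le2\sqrt\kappa\,W.$$
Since $\|Qv_t\|_N\le\|v_t\|_N$, Eq. (6) also gives
$$\|Qv_t\|^2-\|Qv_{t+1}\|^2\le2\langle g_t,Qv_t\rangle\le4\sqrt\kappa\,a_t.$$
Summing over $t<m$ shows that $\|Qv_0\|^2\le6\sqrt\kappa\,W$. Combining the three estimates,
$$\|v_m-v_0\|^2\le\{2+2(2+6)\}\sqrt\kappa\,W=18\sqrt\kappa\,W.$$

*Step 3 (change of center).* By Eq. (7) and Step 2,
$$\|v_m+r\|^2-\|v_0+r\|^2\le-W+2\mathcal R_i\sqrt{18\sqrt\kappa\,W}\le-\frac W2+36\sqrt\kappa\,\mathcal R_i^2.$$
This is Eq. (2). Summing it over the runs and using Eq. (1) proves the remaining claims. □

*Proof of Corollary 1.* (a) Query each arm in turn until $w_t<\Delta$. The last value of arm $i$ lies in $[f_i^\star,f_i^\star+\Delta)$, so the smallest last value identifies $i^\star$. There are $K$ runs, so $\sum_tw_t\le KU$. All but $K$ queries have $w_t\ge\Delta$, which gives the bound.

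(b) In phase $h=0,1,\dots$, give each active arm a reset followed by $2^h$ queries. By Theorem 1, its narrowest certificate has width at most $U2^{-h}$. Eliminate arms as in Algorithm 1. A suboptimal arm $i$ is eliminated once $2U2^{-h}<\Delta_i$. Hence each arm, including $i^\star$, receives $O(1+U/\Delta_i)$ queries. □

### A.2 Proof of Theorem 2

*Step 1 (correctness).* All intervals are valid, so $i^\star$ is never deactivated. If $j\ne i^\star$ is active, its lower endpoint is at most the upper endpoint of $i^\star$, so their widths sum to at least $\Delta_j$. The widest active arm is chosen. Thus every run of every arm $i$ starts with
$$\omega\ge\Delta_i/2.\tag{8}$$
Since $\widehat U\le U$, every run ends. The first $K$ runs query each arm once.

For run $\ell$, let $k_\ell$ be its value of $k$, $m_\ell$ its length, and $W_\ell$ the sum of its widths $w_t$. Let $\omega_\ell$ and $\omega_\ell'$ be the width of its arm before and after the run, and let $\widehat U_\ell$ be the value of $\widehat U$ at its end. Put $\eta_\ell=\omega_\ell'/\omega_\ell\in[0,1]$, which is zero when $\omega_\ell=\infty$.

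*Step 2 (amortization).* We claim that, for every number $s$ of completed runs,
$$\sum_{\ell\le s}k_\ell\eta_\ell\le s.\tag{9}$$
The energy terms in Eq. (3) telescope to a nonnegative number, so $\sum_{\ell\le s}W_\ell\le\sum_{\ell\le s}\widehat U_\ell$. The rule for ending a run gives $W_\ell\ge m_\ell\omega'_\ell\ge k_\ell\eta_\ell\widehat U_\ell$. Hence all partial sums
$$D_s=\sum_{\ell\le s}\widehat U_\ell(1-k_\ell\eta_\ell)$$
are nonnegative.

The runs with $\widehat U_\ell=0$ form an initial segment, and they have $W_\ell=\eta_\ell=0$. Over the remaining runs, $1/\widehat U_\ell$ is positive and nonincreasing. Summation by parts over those runs gives
$$\sum_\ell(1-k_\ell\eta_\ell)=\frac{D_s}{\widehat U_s}+\sum_{\ell<s}D_\ell\Big(\frac1{\widehat U_\ell}-\frac1{\widehat U_{\ell+1}}\Big)\ge0.$$
This proves Eq. (9).

*Step 3 (number of runs).* Call run $\ell$ *productive* if $k_\ell\ge4$ and $\eta_\ell\le k_\ell^{-1/2}$. Among the first $s$ runs, at most $3K$ have $k_\ell\le3$. Every other unproductive run has $k_\ell\eta_\ell>2$, so Eq. (9) allows at most $s/2$ of them. If arm $i$ has $p_i$ productive runs, then
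$$s\le6K+2\sum_ip_i.$$

Write the width of arm $i$ after its first query as $\alpha_iU$. Theorem 1 gives $\sum_i\alpha_i\le K$. Suppose $p_i\ge1$. The first $p_i-1$ productive runs of arm $i$ have distinct values $k_\ell\ge4$, so together they shrink its width by a factor of at least $\sqrt{p_i!}$. Applying Eq. (8) to its last productive run gives
$$p_i!\le(2\alpha_iU/\Delta_i)^2\le\max\{\alpha_i,\;144\kappa^{3/2}n_i\}^4.$$
Since $\log p!\ge p\log(p/e)$, it follows that $p_i=O(\alpha_i+\psi(n_i))$. Thus $s=O(\sum_i\psi(n_i))$. This holds for every number of completed runs, so the algorithm stops.

*Step 4 (number of queries).* Let $s$ now be the total number of runs. The rule for ending a run gives $m_\ell\le1+k_\ell U/\omega_\ell$.

If run $\ell$ is not the last run of its arm, Eq. (8) gives $\omega_\ell'\ge\Delta_{\min}/2$, so $1/\omega_\ell\le2\eta_\ell/\Delta_{\min}$. For the last runs, $1/\omega_\ell\le2/\Delta_{\min}$, and their values $k_\ell$ sum to $s$. By Eq. (9),
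$$\tau\le s+\frac{2U}{\Delta_{\min}}(s+s)=s\,(1+288\kappa^{3/2}n).\qquad\square$$

### A.3 Realizing prescribed dynamics

In the lower bounds we take $\theta_i=\theta=\mathcal R=1$. This loses no generality: scaling states by $\mathcal R$, gains by $\theta$, and objective values by $\mathcal R^2/\theta$ preserves the dynamics and every $n_i$. Put
$$\beta=\frac14\min\Big\{\frac12,\frac{\kappa-1}{\kappa+1}\Big\}.$$
We compare executions on different instances by fixing the random seed of the rule. In Appendices A.3–A.5, $I$ denotes the identity matrix.

**Lemma 1 (Realization).** *Let $M_1,\dots,M_K$ be nonzero positive semidefinite matrices with $\sum_iM_i=I$. Let $N_i=\sigma_iM_i\preceq I$ with $\sigma_i>0$, let $\|\bar y_i-y^\circ\|\le1$, and let $c_i\in\mathbb R$. There is an instance, admissible except possibly for ties, whose state has coordinates $y$ starting at $y^\circ$ and in which:*

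*(a) Arm $i$ has optimum $c_i$ and excess $q_i(y)=\frac12(y-\bar y_i)^\top N_i(y-\bar y_i)$. A query to it maps $y$ to $y-N_i(y-\bar y_i)$.*

*(b) For any $\varepsilon>0$, arm $i$ can be* raised *or* lowered at level $\varepsilon$. *This changes its optimum to $c_i\pm\beta\varepsilon$. It preserves the public data, the minimizer, and the value and gradient wherever $q_i\ge\varepsilon$.*

*Proof.* We use the Naimark dilation. Factor $M_i=V_i^\top V_i$ with $V_i$ of full row rank, and stack the $V_i$ into a matrix $V$. Then $V^\top V=I$. Take $\mathcal F=\operatorname{range}(V)$ and $x=Vy$. Then $P=VV^\top$ and $S_i=V_iV_i^\top\succ0$, with $\|S_i\|=\|M_i\|$.

Let $f_i=c_i+q$, where $q(z)=\frac{\sigma_i}2\|z-V_i\bar y_i\|^2$. Substitution gives (a). The matrix $S_i^{-1/2}V_i$ has orthonormal rows, so $\mathcal R_i\le\|\bar y_i-y^\circ\|\le1$. Declare $\mu_i=(1-4\beta)\sigma_i$ and $L_i=(1+4\beta)\sigma_i$. Then $L_i/\mu_i\le\kappa$ and $L_i\|S_i\|\le3/2$.

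For (b), replace $f_i$ by the continuously differentiable function $f_i\pm\beta\varepsilon(1-q/\varepsilon)_+^2$. Where $q<\varepsilon$, its tangential and radial Hessian eigenvalues are
$$\sigma_i\{1\mp2\beta(1-q/\varepsilon)\}\qquad\text{and}\qquad\sigma_i\{1\pm2\beta(3q/\varepsilon-1)\}.$$
Both lie in $[\mu_i,L_i]$, as does the curvature $\sigma_i$ where $q>\varepsilon$. So the function is $\mu_i$-strongly convex and $L_i$-smooth. Its gradient vanishes at $V_i\bar y_i$, where its value is $c_i\pm\beta\varepsilon$. □

### A.4 Proof of Theorem 3

Let $n\ge256/\beta$, $\varepsilon=1/(\beta n)$, and $\lambda=128\varepsilon/K$, so that $K\lambda\le1/2$. Apply Lemma 1 in $\mathbb R^K$ with
$$N_j=M_j=\lambda I+(1-K\lambda)e_je_j^\top,\qquad\bar y_j=e_j,\qquad y^\circ=0.$$

All coordinates stay in $[0,1]$. A query to arm $j$ leaves $y_j\ge1/2$ and multiplies every other coordinate by $1-\lambda$. During the first $T=\lfloor1/(2\lambda)\rfloor$ rounds, every arm that has been queried therefore has coordinate at least $1/4$. In these rounds, once at least $K/4$ arms other than $j$ have been queried,
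$$q_j(y)\ge\frac\lambda2\cdot\frac K4\cdot\frac1{16}=\varepsilon.\tag{10}$$

The reference instance has $c_1=0$ and $c_i=2$ for $i\ge2$. For $j\ge2$, instance $(j,\pm)$ changes $c_j$ to $0$ and raises or lowers arm $j$ at level $\varepsilon$. Arms $1$ and $j$ then have gap $1/n$, and the other gaps are at least $2$. The two signs give different best arms.

For a given seed, call $j\ge2$ *early* if it is among the first $\lfloor(K-1)/2\rfloor$ distinct arms of $\{2,\dots,K\}$ queried on the reference instance. By averaging, some $j$ is early with probability at most $1/2$. Fix this $j$ and a seed for which it is not early.

On both $(j,+)$ and $(j,-)$, the execution agrees with the reference until arm $j$ is first queried. By then at least $\lfloor(K-1)/2\rfloor\ge K/4$ other arms have been queried. By Eq. (10), the two executions agree through round $T$.

A common answer is wrong on at least one of the two instances. So the seeds for which $j$ is not early and the rule stops by round $T$ have probability at most $2\delta$. Hence, on either instance, $\Pr(\tau>T)\ge1/2-2\delta\ge1/4$, and
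$$\mathbb E\tau\ge\frac1{8\lambda}=\frac{\beta Kn}{1024}.\qquad\square$$

### A.5 Proof of Theorem 4 and Proposition 1

Let $J=K-1\ge2$, and call arms $1,\dots,J$ *contenders*. A *switch* is a query to a contender other than the most recently queried contender. The first contender query also counts as a switch.

**Lemma 2 (Switches become queries).** *Let $H,T_1,\dots,T_H$ be positive integers, let $B\ge1$, and let $0<\gamma\le1/2$. Lemma 1 provides a* tied instance, *with $c_1=\dots=c_J=0$ and $c_K=1$, for which the following holds. Along every query sequence, each query to a contender $j$ in a round $t\le B$ has positive excess, and this excess is*

*(a) at least $1/(64HT_k)$ if the query is among the first $T_k$ queries to $j$, for any $k\in[H]$;*

*(b) at least $1/(512\gamma B)$ if at least $1/\gamma$ switches precede it.*

*Proof.* The state consists of a shared vector $p\in\mathbb R^{J+1}$ and private scalars $z_{j,k}$, for $j\in[J]$ and $k\in[H]$. Choose unit vectors $u_0,\dots,u_J$ with all pairwise inner products equal to $1-\gamma$. They exist because this Gram matrix is positive definite. Put $Z=1/(2\sqrt\gamma)$ and $\lambda=1/(8B)$. Initially $p=Zu_0$ and $z_{j,k}=(2H)^{-1/2}$.

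For a contender $j$, let $N_j$ be block diagonal, acting as

- $I-(1-\lambda)u_ju_j^\top$ on $p$,
- $1/(2T_k)$ on $z_{j,k}$,
- zero on the private coordinates of the other contenders.

Let $\bar y_j$ have $p=Zu_j$ and $z_{j,k}=0$ for all $k$, with the other coordinates at their initial values. Then $\|\bar y_j-y^\circ\|^2=2\gamma Z^2+1/2=1$. Put $M_j=N_j/K$.

For the last arm, take $M_K=I-\sum_{j\le J}M_j\succeq I/K$, $N_K=\nu M_K$, and $\bar y_K=y^\circ$. Lemma 1 applies for every $\nu\in(0,1]$.

First consider the limiting dynamics $\nu=0$, in which arm $K$ does not move the state. The private coordinates stay positive, so every contender excess is positive. At each of the first $T_k$ queries to $j$, the coordinate $z_{j,k}$ is at least half its initial value. The excess is then at least
$$\frac12\cdot\frac1{2T_k}\cdot\frac1{8H}=\frac1{32HT_k}.$$

If $p=\xi Zu_i$, a query to contender $j$ maps it to $\xi^+Zu_j$, where
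$$\xi^+=\lambda+(1-\lambda)\,\xi\,\langle u_i,u_j\rangle.$$
After $t$ rounds containing $s$ switches, induction gives $0\le\xi\le(1-\gamma)^s+\lambda t$. If $s\ge1/\gamma$ and $t\le B$, then $\xi\le e^{-1}+1/8<1/2$. Hence $\|p-Zu_j\|\ge Z/2$ for every contender $j$. Since $N_j\succeq\lambda I$ on $p$, the excess is at least $\lambda Z^2/8=1/(256\gamma B)$.

There are finitely many query sequences of length at most $B$. Along each, the contender excesses are continuous in $\nu$ and positive at $\nu=0$. Choose $\nu>0$ so small that every one of them is at least half its limiting value. □

The same dynamics show that the envelope in Theorem 1 has the right order. With $\gamma=1/s$, a sequence of $s$ switches moves the state by at least $Z/2=\sqrt s/4$.

*Proof of Theorem 4.* Put
$$T_k=H^{2k},\qquad\varepsilon_k=\frac1{64H^{2k+1}},\qquad B_k=\frac{JH^{2k+2}}{96},\qquad\gamma=\frac{12}{JH}.$$
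Apply Lemma 2 with $B=B_H$. The bounds in its parts (a) and (b) equal $\varepsilon_k$ and $\varepsilon_H$, respectively.

*Step 1 (every sequence is slow at some level).* Fix a sequence of $\lfloor B\rfloor$ queries on the tied instance. Let $t_{j,k}$ be the first round in which contender $j$ is queried with excess below $\varepsilon_k$, or $\infty$ if there is no such round. Call a level $k\in[H]$ *fast* if more than $3J/4$ contenders have $t_{j,k}\le B_k$.

By Lemma 2(a), $t_{j,k}\le B_{k-1}$ requires more than $T_k$ queries to $j$ within the first $B_{k-1}=JT_k/96$ rounds. This holds for at most $J/96$ contenders. So if $k$ is fast, more than $J/2$ contenders have $t_{j,k}\in(B_{k-1},B_k]$. That window then contains at least $\lfloor J/2\rfloor\ge J/3$ switches.

Suppose at least half of the levels $1,\dots,H-1$ are fast. The windows are disjoint, so at least $(H-1)J/6\ge1/\gamma$ switches occur by round $B_{H-1}$. By Lemma 2(b), no $t_{j,H}$ lies in $(B_{H-1},B_H]$. Therefore level $H$ is not fast.

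Now draw $j$ uniformly from $[J]$. Independently, let $k=H$ with probability $1/2$, and otherwise draw $k$ uniformly from $[H-1]$. By the preceding paragraph, $k$ is not fast with probability at least $1/4$. Thus every query sequence satisfies
$$\Pr_{j,k}(t_{j,k}>B_k)\ge1/16.\tag{11}$$

*Step 2 (the rule rarely stops on the tie).* Only finitely many contender excesses can occur by round $B$, and all are positive. Let $\varepsilon_*>0$ be their minimum. Lowering arm 1 or arm 2 at level $\varepsilon_*$ gives two admissible instances with different best arms. Both executions agree with the tied execution through round $B$. Hence $\Pr(\tau>B)\ge1-2\delta\ge3/4$ on the tied instance.

*Step 3 (the hard instance).* Average Eq. (11) over the seeds with $\tau>B$. This gives a pair $(j,k)$ such that, on the tied instance,
$$\Pr(\tau>B,\ t_{j,k}>B_k)\ge3/64.$$
Lower arm $j$ at level $\varepsilon_k$. The resulting instance is admissible and has $n=1/(\beta\varepsilon_k)=64H^{2k+1}/\beta$, which lies in the stated range. For the seeds in the displayed event, its execution agrees with the tied one through round $B_k$ and has not stopped. Therefore
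$$\mathbb E\tau\ge\frac3{64}B_k=\frac3{64}\cdot\frac{\beta JHn}{6144}.$$
Finally, $J\ge2K/3$, and $n\le CH^{2H+1}$ implies $\psi(n)=O(H)$. □

*Proof of Proposition 1.* For an integer $h\ge2$, apply Lemma 2 with $H=1$, $T_1=2^h$, $\gamma=1/(Jh)$, and $B=Jh2^h/8$. Both of its bounds equal $\varepsilon=2^{-h}/64$.

Phases $0,\dots,h-1$ contain fewer than $T_1$ queries to each contender, so part (a) covers them. They contain $Jh$ switches, so part (b) covers all later rounds up to $B$. Every contender query through round $B$ therefore has excess at least $\varepsilon$.

Lower arm 1 or arm 2 at level $\varepsilon$. The two executions agree through round $B$, and the best arms differ. Hence $\mathbb E\tau\ge(1-2\delta)B$ on both instances. They have $n=64\cdot2^h/\beta$, so $B=\Omega(Kn\log n)$. □

### A.6 Proof of Theorem 5

*Step 1 (one random query).* Consider one query to arm $i$, in the notation of Appendix A.1, and let $y=x-x^\circ=v+r$. By Eqs. (6) and (7),
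$$\|y-g\|^2-\|y\|^2\le-a+2\sqrt{2a}\,\|r\|_N\le-\frac a2+4\|r\|_N^2.$$
Equation (6) also gives $2\kappa a\ge\|y-r\|_N^2\ge\frac12\|y\|_N^2-\|r\|_N^2$. Hence
$$\|y-g\|^2-\|y\|^2\le-\frac{\|y\|_N^2}{8\kappa}+5\|r\|_N^2.$$

Now average over $i$. By Eq. (4), the mean of $N$ is $P/\Gamma_0$. Since $\|N\|\le3/2$, this also shows that $\Gamma_0\ge2/3$. The mean of $\|r\|_N^2$ is $\Gamma_0^{-1}\sum_i\|x_i^\star-x_i^\circ\|^2$, which is at most $K\mathcal R^2/\Gamma_0$ because $\|S_i\|\le1$. Thus
$$\mathbb E\|y-g\|^2\le\Big(1-\frac1{8\kappa\Gamma_0}\Big)\|y\|^2+\frac{5K\mathcal R^2}{\Gamma_0}.$$
Iterating $\lceil8\kappa\Gamma_0\rceil$ times proves Eq. (5).

*Step 2 (the rule).* In phase $h=0,1,\dots$, query each arm in turn until $w_t<2^{-h}\mathcal R^2/\theta$. If one of the $K$ final certificates lies strictly below all the others, return its arm. Otherwise recenter and continue. The rule never errs, and it stops no later than the first phase with $2^h\ge2n$.

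To bound the cost, ignore stopping and let $D_h$ be the expected energy at the start of phase $h$. Then $D_0=0$, and Eqs. (2) and (5) give
$$D_{h+1}\le e^{-1}(D_h+36\kappa K\mathcal R^2)+40\kappa K\mathcal R^2.$$
By induction, $D_h\le100\kappa K\mathcal R^2$. By Eqs. (1) and (2), the $K$ runs of phase $h$ have expected total width at most $272\kappa^2K\mathcal R^2/\theta$. All but $K$ of their queries have width at least $2^{-h}\mathcal R^2/\theta$. The expected cost of the phase is therefore at most
$$K+272\kappa^2K2^h+\lceil8\kappa\Gamma_0\rceil.$$
Summing over the phases up to the first with $2^h\ge2n$ proves the bound. □
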